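\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Identification of nonlinear drill strings from the surface\\ in one round trip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether torque and angular velocity at the top of a drill string determine the string. The model is a wave equation with bounded measurable coefficients, coupled to an equation for the bit. The friction along the wall and at the bit may be set-valued and velocity-weakening. It is assumed to admit the state of rest, to be monotone up to a linear term, and to have asymptotically linear increments. We first treat wall friction without a viscous part, which includes all bounded maximal monotone laws admitting the state of rest. We prove that the input-output map from rest, on any time interval longer than one round trip of a wave, determines the model in travel time coordinates: the length, the impedance, the whole friction law at almost every depth, and the inertia and friction law of the bit. The same holds if the wall friction is the sum of an unknown viscous term and a bounded term with limits at infinity, provided that no section of the string has viscous friction but no dry friction. The time is optimal, and the proviso cannot be dropped. The proof uses inputs of arbitrarily large amplitude. Behind the front of a large wave the friction acts linearly on perturbations, so that the state ahead of the front can be read at the surface.
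\end{abstract}

\noindent\textbf{Keywords:} Nonlinear PDE-ODE model, inverse problem, set-valued friction, wave equation, Krein string

\section{Introduction}\label{Sec:Intro}

The operator of a drilling rig sees only one end of the drill string. Torque and rotation speed are recorded at the surface, whereas the friction responsible for stick-slip acts along the borehole and at the bit. Field data point to distributed Coulomb friction as one cause of these oscillations~\cite{AS18}, and observers have been designed which estimate a few friction factors from surface records~\cite{AADS19}. Such methods take the geometry of the string and the form of the friction law as given. It is natural to ask whether surface data determine these as well.

We consider this question for the model of Berger, Govindaraj, Mitra and Reis~\cite{BGMR},
\begin{equation}\label{eq:phys}
\begin{aligned}
\rho(\xi)\phi_{tt}&\in (G(\xi)\phi_\xi)_\xi-F_d(\xi,\phi_t),\qquad 0<\xi<\ell,\\
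J\phi_{tt}(\ell,t)&\in-\Gamma (G\phi_\xi)(\ell,t)-F_e(\phi_t(\ell,t)),\\
(G\phi_\xi)(0,t)&=u(t),\qquad z(t)=\phi_t(0,t),\qquad y(t)=\phi_t(\ell,t).
\end{aligned}
\end{equation}
Here $\phi$ is the angle of rotation, and $J,\Gamma>0$ are the parameters of the bit. The density $\rho$ and the shear modulus $G$ are measurable and lie between two positive constants. The relations $F_d$ and $F_e$ describe the friction at the wall and at the bit. The torque $u$ is the input, the top velocity $z$ is measured, and the bit velocity $y$ is not. In~\cite{BGMR}, well-posedness is proved for maximal monotone friction, and a funnel controller is designed for constant $\rho$, $G$ and bounded friction. That controller uses $\rho$, $G$, $\ell$, the quotient $J/\Gamma$ and a delayed value of $y$. The latter is expressed through $u$ and $z$ only up to integrals of the unknown wall friction. Variable coefficients and an uncertain travel time are left open there. In each case the difficulty is a lack of information about what lies below the surface.

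Without friction, the identification of a string with rough coefficients is the subject of Krein's theory~\cite{KK74,DM76}. Time domain versions go back to Sondhi and Gopinath~\cite{SG71} and belong to Belishev's boundary control method~\cite{Bel07}. For inverse spectral problems with linear damping see, e.g., \cite{Piv99}. Nonlinear laws which do not depend on the position were studied by Cannon and DuChateau~\cite{CD83} for source terms, and by Egger, Kugler and Strogies~\cite{EKS17} for damping terms. Position-dependent nonlinearities in wave equations have been recovered by linearization~\cite{Kian}, by the interaction of small waves~\cite{KLU18}, and by geometric optics with waves that are not small~\cite{SS21}. These three methods need smooth coefficients and a differentiable nonlinearity. De Hoop, Lassas, Lu and Oksanen~\cite{HLLO} recover a Tresca friction coefficient on a fault by unique continuation through the linear medium around it.

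None of these approaches applies to~\eqref{eq:phys}. Dry friction has no linearization at rest, and measurable coefficients admit no geometric optics. Moreover, every signal from depth has to cross the unknown friction above it, and monotonicity gives no estimate in the direction of $\xi$.

The present paper has two main results, both contained in Theorem~\ref{Thm:main}. They concern friction laws which admit the state of rest, are monotone up to a linear term, and have asymptotically linear increments (Assumption~\ref{ass:F}). First, if the wall friction has no viscous part, then the map $u\mapsto z$ on any interval longer than one round trip determines the whole model, up to relabeling the depth and scaling the equation of the bit. This covers all bounded maximal monotone laws which admit the state of rest, as well as Stribeck and sublinear power laws, with merely measurable dependence on the depth. Second, an unknown viscous coefficient is determined in the same time, if the remaining friction saturates and viscous friction occurs only where there is dry friction (Assumption~\ref{ass:dry}). The corresponding statement for linear strings is false, so dry friction restores uniqueness. That a nonlinearity can help in an inverse problem is known from the work of Kurylev, Lassas and Uhlmann~\cite{KLU18}, although the mechanism here is different. To the best of our knowledge, uniqueness of a depth-dependent set-valued law was not known even for constant $\rho$ and $G$.

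The main idea is to interrupt an arbitrary experiment by a very large torque. Ahead of the resulting wave front nothing changes. Behind it the velocity is large almost everywhere, so the nonlinear part of the friction no longer depends on the original experiment. If we subtract the response to the large torque alone, what remains is the response of a \emph{linear} string to the friction of the original experiment, cut off at the front. Moving the front isolates the friction on a single characteristic.

\subsection{Identification objective}\label{Ssec:Obj}

We pass to the travel time $x(\xi)=\int_0^\xi\sqrt{\rho/G}$ and set
\[
\omega=x(\ell),\qquad a=\sqrt{\rho G},\qquad m=J/\Gamma,\qquad v=\phi_t,\qquad \sigma=G\phi_\xi .
\]
We further put $F(x,\cdot)=\sqrt{G/\rho}\,F_d(\xi,\cdot)$ for $x<\omega$ and $F(\omega,\cdot)=F_e/\Gamma$. Then~\eqref{eq:phys} becomes
\begin{equation}\label{eq:model}
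\begin{aligned}
&a v_t=\sigma_x-f,\qquad \sigma_t=av_x,\qquad 0<x<\omega,\\
&m\dot y(t)=-\sigma(\omega,t)-f(\omega,t),\qquad y(t)=v(\omega,t),\\
&f(x,t)\in F(x,v(x,t)),\qquad \sigma(0,t)=u(t),\qquad z(t)=v(0,t).
\end{aligned}
\end{equation}
We call $(\omega,a,m,F)$ a \emph{string} and $a$ its \emph{impedance}. Every experiment starts from rest, that is, $v=\sigma=0$ for $t\le0$, and uses an input from
\[
\cU=\{u\in C^\infty(\R,\R)\mid u(t)=0\text{ for }t\le 0\}.
\]
The \emph{surface response on $[0,T]$} is the map $\cU\ni u\mapsto z|_{[0,T]}$. The objective is to show that it determines the string as soon as $T>2\omega$. The data consist of the whole map, with no bound on the amplitude of the inputs.

\subsection{Notation}

We write $\nu$ for the sum of the Lebesgue measure on $[0,\omega]$ and the unit mass at $\omega$. A statement for $\nu$-almost all $x$ thus concerns almost every depth and also the bit. The indicator function of a set $A$ is $1_A$, convolution in time is denoted by $*$, and $\Sgn$ is the sign relation with $\Sgn(0)=[-1,1]$. The letter $C$ stands for constants which may change from line to line.

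\subsection{Organization of the article}

Section~\ref{Sec:Lin} develops the tools for linear strings with measurable coefficients. Section~\ref{Sec:Open} states the assumptions on the friction and analyzes large inputs. The identification results are proved in Section~\ref{Sec:Id}. The examples in Section~\ref{Sec:Ex} show their sharpness and give an explicit formula for the angle of the bit. Section~\ref{Sec:Concl} concludes.

\section{Linear strings with measurable coefficients}\label{Sec:Lin}

Let $\omega,m>0$, let $a>0$ with $a,a^{-1}\in L^\infty(0,\omega)$, and let $b:[0,\omega]\to[0,\infty)$ be bounded and measurable. We consider
\begin{equation}\label{eq:lin}
\begin{aligned}
&av_t=\sigma_x-bv-g,\qquad \sigma_t=a(v_x-j),\\
&m\dot y=-\sigma(\omega,t)-b(\omega)y-g(\omega,t),\qquad y=v(\omega,t),\qquad\sigma(0,t)=u(t),
\end{aligned}
\end{equation}
with sources $g$ and $j$. The first line with $g=j=0$ is referred to as the \emph{free equations}. The state space is $X=L^2(0,\omega)^2\times\R$ with $\|(v,\sigma,y)\|_X^2=\int_0^\omega(av^2+\sigma^2/a)\,dx+my^2$. For $b=0$ the generator is skew-adjoint, see~\cite[proof of Thm.~3.3]{BGMR}. Hence~\eqref{eq:lin} is governed by a strongly continuous group.

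The energy density $e=\frac12(av^2+\sigma^2/a)$ satisfies
\begin{equation}\label{eq:energy}
e_t-(\sigma v)_x=-(bv+g)v-j\sigma,\qquad |\sigma v|\le e .
\end{equation}
Integration over trapezoids and Gr\"onwall's inequality show that signals travel at speed at most one, in both directions of time.

For $u\in\cU$ and $g=j=0$, we denote the solution from rest by $W^u=(w^u,\vs^u)$. It is a smooth function of $t$ with values in $H^1(0,\omega)^2$. By the equations it is therefore locally Lipschitz in $(x,t)$. It vanishes for $t\le x$. The map $u\mapsto W^u$ commutes with delays and time derivatives, and $|W^u|\le C\|u\|_{C^2([0,T])}$ on $[0,\omega]\times[0,T]$.

Let $(v,\sigma)$ solve the first line of~\eqref{eq:lin}, and let $(\tilde v,\tilde\sigma)$ be a solution of the free equations, evaluated at $(x,T-t)$. Then
\begin{equation}\label{eq:recloc}
\partial_x(\sigma\tilde v-v\tilde\sigma)-\partial_t(av\tilde v-\sigma\tilde\sigma/a)=g\tilde v-j\tilde\sigma .
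\end{equation}
We integrate this for a solution of~\eqref{eq:lin} from rest and $(\tilde v,\tilde\sigma)=W^k$, $k\in\cU$. Using the equation of the bit, we obtain
\begin{multline}\label{eq:rec}
\int_0^T\big(v(0,t)k(T-t)-u(t)w^k(0,T-t)\big)\,dt\\
=\int_0^T\!\!\int_{[0,\omega]} g(x,t)\,w^k(x,T-t)\,d\nu\,dt-\int_0^T\!\!\int_0^\omega j(x,t)\,\vs^k(x,T-t)\,dx\,dt .
\end{multline}

\subsection{Sidewise uniqueness and its consequences}

A function $e^{st}(V(x),\Sigma(x))$ with $s\in\mathbb C$ solves the free equations if, and only if,
\begin{equation}\label{eq:ode}
V'=s\Sigma/a,\qquad \Sigma'=(as+b)V .
\end{equation}
Let $M(x,x_0,s)$ be the transition matrix of~\eqref{eq:ode} from $x_0$ to $x$. It is entire in $s$. The first lemma is of Holmgren type. Its proof uses the smoothing of coefficients due to Colombini, De Giorgi and Spagnolo~\cite{CDS79}.

\begin{lem}[Sidewise uniqueness]\label{lem:uc}\
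\begin{enumerate}[label=(\alph*)]
\item For every $\eps>0$ we have $\|M(x,x_0,s)\|\le C_\eps\exp\big(|x-x_0|\,|\re s|+\eps|s|\big)$.
\item Let $x_0\ne x_1$ be points of $[0,\omega]$ and $t_0<t_1$. Let $\mathcal T$ consist of all $(x,t)$ with $x$ between $x_0$ and $x_1$ and $t_0+|x-x_0|\le t\le t_1-|x-x_0|$. A continuous $H^1$ solution of the free equations on $\mathcal T$ which vanishes for $x=x_0$ vanishes on $\mathcal T$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\tilde a\in C^1([0,\omega])$ have the same upper and lower bounds as $a$. The functions $R_\pm=\Sigma\pm\tilde aV$ satisfy
\[
R_\pm'=\pm sR_\pm+\big(s(a-\tilde a)+b\pm\tilde a'\big)V\pm s(\tilde a/a-1)\Sigma .
\]
Gr\"onwall's inequality bounds $\|M\|$ by $C\exp\big(|x-x_0||\re s|+C|s|\,\|a-\tilde a\|_{L^1}+C\|\tilde a'\|_{L^1}\big)$, with $C$ independent of $\tilde a$. It remains to choose $\tilde a$ close to $a$ in $L^1$.

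(b) Fix an interior point $(\bar x,\bar t)$ of $\mathcal T$ and $c\in\R^2$. The function
\[
U_n(x,t)=\frac1{2\pi i}\int_{\re s=r}e^{st+s^2/(4n)}M(x,\bar x,s)c\,ds
\]
does not depend on $r$, solves the free equations, and satisfies $U_n(\bar x,t)=\sqrt{n/\pi}\,e^{-nt^2}c$. For $|t|\ge|x-\bar x|+3\eps$, we choose $r=-4n\eps\operatorname{sgn}t$ and obtain from (a) that
\[
|U_n(x,t)|\le C_\eps e^{-4n\eps^2}\int_\R e^{\eps|\zeta|-\zeta^2/(4n)}d\zeta\le C_\eps\sqrt n\,e^{-3n\eps^2}.
\]
Let $\vartheta$ be a Lipschitz function which equals one for $|t-\bar t|\le|x-\bar x|+3\eps$ and zero for $|t-\bar t|\ge|x-\bar x|+4\eps$. For small $\eps$, the part of its support between $x_0$ and $\bar x$ lies in $\mathcal T$. We apply~\eqref{eq:recloc} with $U_n$ and $T=\bar t$, multiply by $\vartheta$, and integrate over this part. The terms with derivatives of $\vartheta$ tend to zero as $n\to\infty$, and there is no contribution from $x=x_0$. Hence $c_1\sigma(\bar x,\bar t)-c_2v(\bar x,\bar t)=0$ for all $c$.
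\end{proof}

\begin{lem}[Waves without zeros]\label{lem:generic}\
\begin{enumerate}[label=(\alph*)]
\item If $p\in\cU\setminus\{0\}$ and $\tau=\inf\supp p$, then $\inf\supp w^p(x,\cdot)=\tau+x$ for all $x\in[0,\omega]$.
\item Let $\tau\ge0$ and finitely many linear strings be given. Then there is $p\in\cU$, vanishing on $(-\infty,\tau]$, such that for each of them $w^p\neq0$ holds $\nu\otimes dt$-almost everywhere on $\{t-x>\tau\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By finite speed, $w^p(x,t)=0$ for $t\le\tau+x$. Conversely, let $w^p(x,\cdot)=0$ on $(-\infty,t]$. Then no energy enters the part of the string below $x$ up to time $t$, so $\vs^p(x,\cdot)=0$ on $(-\infty,t]$. For $x=\omega$ this follows from the equation of the bit. Lemma~\ref{lem:uc} gives $p=0$ on $(-\infty,t-x]$, that is, $t\le\tau+x$.

(b) Take $p_0\in\cU$ with compact support and $\inf\supp p_0=\tau$. Let $(r_n)$ enumerate the non-negative rationals. Set $p=\sum_n2^{-n}\theta_np_0(\cdot-r_n)$, where the $\theta_n$ are independent and uniformly distributed on $[0,1]$. If $t-x>\tau$, then by (a) some coefficient in $w^p(x,t)=\sum_n2^{-n}\theta_nw^{p_0}(x,t-r_n)$ is non-zero. So $w^p(x,t)\ne0$ almost surely. By Fubini's theorem, almost every $p$ has the required property.
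\end{proof}

\begin{lem}[Traces on a characteristic]\label{lem:dense}
Let $0<L\le\omega$ and $P^k(x)=(\vs^k-aw^k)(x,2L-x)$ for $k\in\cU$. Then
\begin{equation}\label{eq:trace}
w^k(x,2L-x)=-\int_x^L \frac{P^{\dot k}}{a}\,dx',\qquad 0\le x\le L .
\end{equation}
The functions $P^k$ are dense in $L^2(0,L)$, and so are the functions $x\mapsto w^k(x,2L-x)$.
\end{lem}

\begin{proof}
Formula~\eqref{eq:trace} follows from the free equations and $w^k(L,L)=0$. Since $k\mapsto\dot k$ is a bijection of $\cU$, it suffices to prove the first density statement. Let $S\in L^2(0,L)$ satisfy $\int_0^LSP^k/a\,dx=0$ for all $k$, and extend $S$ by zero.

\emph{Step 1 (An invisible source).} For $\theta\in\cU$, let $Y^\theta$ be the solution of~\eqref{eq:lin} from rest with $u=0$, $g=S(x)\theta(t-x)$, $j=g/a$ and no source at the bit. It is smooth in $t$ with values in $H^1(0,\omega)^2$, and it vanishes for $t\le x$. For $T=2L$, the right-hand side of~\eqref{eq:rec} equals
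\[
-\int_0^\infty\theta(\tau)\int_0^L\frac{S\,P^{k(\cdot-\tau)}}{a}\,dx\,d\tau=0 .
\]
Hence both components of $Y^\theta(0,t)$ vanish for $t\le2L$.

\emph{Step 2 (A step function as source).} Let $0\le\theta\le1$ with $\theta=1$ on $[\eps,\infty)$. Then $\partial_tY^\theta=Y^{\dot\theta}$ solves the free equations for $t-x\ge\eps$. By Lemma~\ref{lem:uc} it vanishes for $x+\eps\le t\le 2L-x$. On this triangle $Y^\theta$ therefore equals the solution $(\bar v,\bar\sigma)(x)$ of
\[
\bar v'=S/a,\qquad\bar\sigma'=b\bar v+S,\qquad\bar v(0)=\bar\sigma(0)=0 .
\]
As $\eps\to0$, the sources converge in $L^2$, so $Y^\theta$ converges in $C([0,2L],X)$. On $\{x<L,\ t+x<2L\}$ the limit is $(v,\sigma)=(\bar v,\bar\sigma)1_{\{t>x\}}$. The distribution $\partial_t(\sigma/a)-v_x=-j$ belongs to $L^2$. Its singular part $(\bar\sigma/a+\bar v)\,\delta(t-x)$ must vanish, which means $\bar\sigma=-a\bar v$ almost everywhere. Then $(\bar\sigma\bar v)'=b\bar v^2$, and thus $-a\bar v^2=\int_0^xb\bar v^2\ge0$ almost everywhere. We conclude that $\bar v=0$ and $S=0$.
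\end{proof}

\subsection{Prescribing velocity and torque at depth}

The reflection at the bit allows us to prescribe both components of $W^u$ at a given depth for a short time. As in flatness-based motion planning~\cite{FMRR95}, we parametrize solutions by the bit velocity. For measurable $a$ the sidewise problem need not be well posed in Sobolev spaces, so we smooth the bit velocity by means of the following result.

\begin{thm}[Beurling and Malliavin~\cite{BM62}]\label{thm:BM}
Let $\Phi$ be an entire function of exponential type with $\int_\R\frac{\log^+|\Phi(\zeta)|}{1+\zeta^2}\,d\zeta<\infty$. For every $\delta>0$ there is an entire function $H\not\equiv0$ of exponential type at most $\delta$ such that $\Phi H$ is bounded on $\R$.
\end{thm}

\begin{lem}[Exact local data]\label{lem:exact}
Let $0\le x_*<\omega$, $t_0>2\omega-x_*$ and $\delta>0$ with $2\delta\le\omega-x_*$ and $3\delta\le t_0-2\omega+x_*$. For every affine function $d:\R\to\R^2$ there is $u\in\cU$ such that $W^u(x_*,t)=d(t)$ for $|t-t_0|\le\delta$.
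\end{lem}

\begin{proof}
\emph{Step 1 (A solution with compact support).} Let
\[
(V,\Sigma)(x,s)=M(x,\omega,s)\,(1,-ms-b(\omega))^\top,\qquad\Delta(s)=V(0,s)-\Sigma(0,s).
\]
Integrating $\re(\Sigma\overline V)'$ over $(0,\omega)$, we find for $\re s\ge1$ that
\begin{equation}\label{eq:passive}
|\Delta(s)|^2\ge-4\re(\Sigma\overline V)(0,s)\ge4m+4\int_0^\omega\big(a|V|^2+|\Sigma|^2/a\big)\,dx .
\end{equation}
So $1/\Delta$ is a non-zero bounded holomorphic function on this half-plane, and its logarithmic integral over the boundary converges. By Lemma~\ref{lem:uc}\,(a), $(V,\Sigma)(x,\cdot)$ has exponential type at most $\omega-x$. Hence Theorem~\ref{thm:BM} applies to $\Phi(\zeta)=\Delta(1+i\zeta)$ and $\delta/2$.

We multiply the resulting function by the Fourier transform of a non-zero test function supported in $[-\delta/2,\delta/2]$, write it in the variable $s=1+i\zeta$, and divide by a suitable monomial in $s$. This gives an entire function $H$ of type at most $\delta$ with $H(0)=1$ such that $\Delta H$ decreases rapidly on $\re s=1$. By~\eqref{eq:passive} and~\eqref{eq:ode}, $(V,\Sigma)(\cdot,s)H(s)$ decreases rapidly there in the norm of $H^1(0,\omega)^2$. Set
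\[
K(x,t)=\re\frac1{2\pi i}\int_{\re s=1}e^{st}(V,\Sigma)(x,s)H(s)\,ds .
\]
Then $K$ is smooth in $t$ with values in $H^1(0,\omega)^2$. It solves the free equations and the equation of the bit without source. By the Paley--Wiener theorem,
\begin{equation}\label{eq:suppK}
K(x,t)=0\quad\text{for }|t|\ge\omega-x+\delta .
\end{equation}
Its bit velocity $\chi$ is supported in $[-\delta,\delta]$ and satisfies $\int\chi=\re H(0)=1$.

\emph{Step 2 (A solution with the right data).} Choose an affine function $\tilde d$ with $\chi*\tilde d=d$. The function $\Pi(x,t)=M(x,x_*,0)\tilde d(t)+\partial_sM(x,x_*,0)\tilde d'$ solves the free equations and equals $\tilde d$ at $x_*$. It satisfies the equation of the bit with some affine source. Let $Y$ be the solution of~\eqref{eq:lin} for $t\in\R$ with this source at the bit, no other source, $u=0$, and zero state at $t_0$. By finite speed, $Y(x_*,t)=0$ for $|t-t_0|\le\omega-x_*$. Thus $W=\Pi-Y$ solves the free equations and the equation of the bit without source, and $(\chi*W)(x_*,t)=d(t)$ for $|t-t_0|\le\delta$.

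\emph{Step 3 (Starting from rest).} Let $\eta$ be the bit velocity of $W$. The solutions $K*\eta$ and $\chi*W$ have the same bit velocity $\chi*\eta$, and hence the same torque at the bit. By Lemma~\ref{lem:uc} they coincide. Now consider $\widetilde W=K*(\eta1_{[\omega+\delta,\infty)})$. It is smooth in $t$, and by~\eqref{eq:suppK} it vanishes for $t\le x$. So $\widetilde W=W^u$, where $u\in\cU$ is its torque at $x=0$. Again by~\eqref{eq:suppK}, $\widetilde W(x_*,t)=(K*\eta)(x_*,t)$ for $t\ge2\omega-x_*+2\delta$. This range includes $|t-t_0|\le\delta$.
\end{proof}

\section{The open-loop system}\label{Sec:Open}

\subsection{Physical assumptions}

\begin{assumption}\label{ass:F}
We have $\omega,m>0$ and $a>0$ with $a,a^{-1}\in L^\infty(0,\omega)$. The graph of $F(x,\cdot)$ depends measurably on $x$. There are $\kappa>0$ and a measurable function $b:[0,\omega]\to[0,\kappa]$ such that the following holds for $\nu$-almost all $x$.
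\begin{enumerate}[label=(\roman*)]
\item The relation $F(x,\cdot)+\kappa\,\mathrm{id}$ is maximal monotone with domain $\R$, and $0\in F(x,0)$.
\item If $f\in F(x,v)$ and $\tilde f\in F(x,\tilde v)$, then $|f-\tilde f|\le\kappa(1+|v-\tilde v|)$.
\item The relation $N(x,v)=F(x,v)-b(x)v$ satisfies, for every $r>0$,
\[
\lim_{|v|\to\infty}\ \sup\big\{|g-\tilde g|\ \big|\ g\in N(x,v),\ \tilde g\in N(x,\tilde v),\ |v-\tilde v|\le r\big\}=0 .
\]
\end{enumerate}
\end{assumption}

Summing the increments in (iii) gives $N(x,v)=o(|v|)$ as $|v|\to\infty$. So the \emph{viscous coefficient} $b$ is determined by $F$. To each string we associate the linear string of Section~\ref{Sec:Lin} with this $b$. The next assumption is only used when the wall has an unknown viscous coefficient.

\begin{assumption}\label{ass:dry}
The relation $N$ is bounded on $(0,\omega)\times\R$, and for almost all $x\in(0,\omega)$ it has limits $N^\pm(x)$ as $v\to\pm\infty$. We call $\mu=N^+-N^-$ the \emph{level of dry friction}. On every interval on which $\mu=0$ almost everywhere, we also have $b=0$ almost everywhere.
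\end{assumption}

\begin{rem}
Every measurable and uniformly bounded family of maximal monotone relations with $0\in F(x,0)$ satisfies Assumption~\ref{ass:F} with $b=0$. This includes the laws for which the controller of~\cite{BGMR} is designed, if they vanish at rest. The laws $c(x)\Sgn(v)+\tilde c(x)|v|^{\gamma}\operatorname{sgn}v$ with $0<\gamma<1$ also satisfy it with $b=0$. The Stribeck laws
\[
F(x,v)=b(x)v+\big(c(x)+\tilde c(x)e^{-|v|}\big)\Sgn(v)
\]
satisfy Assumption~\ref{ass:F}, and they satisfy Assumption~\ref{ass:dry} if $c>0$ wherever $b>0$. In both examples the coefficients are non-negative, bounded and measurable.
\end{rem}

\subsection{Solutions and large inputs}

Let Assumption~\ref{ass:F} hold. In the variables $(v,\sigma-u,y)$, system~\eqref{eq:model} is an inclusion $\dot U+\mathcal AU\ni h$ in $X$ with smooth $h$. By~\cite[proof of Thm.~3.3]{BGMR} and Rockafellar's sum theorem, the operator belonging to $F+\kappa\,\mathrm{id}$ is maximal monotone. Adding a bounded monotone linear operator shows that $\mathcal A+\kappa'I$ is maximal monotone for large $\kappa'$. For such operators, each $h\in W^{1,1}$ and each initial value in the domain yield a unique Lipschitz continuous strong solution~\cite[Sec.~4.1]{Bar10}.

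For $u\in\cU$ we thus have a unique solution $U^u=(v^u,\sigma^u)$ from rest. By the equations and (ii), its components belong to
\[
\mathcal Y=W^{1,\infty}(0,T;L^2(0,\omega))\cap L^\infty(0,T;H^1(0,\omega))
\]
for all $T>0$. This space is compactly embedded in $C([0,\omega]\times[0,T])$. The friction $f^u$ is determined by $U^u$ through~\eqref{eq:model}, and it is locally bounded. We set
\[
g^u=f^u-bv^u\in N(x,v^u).
\]
Then $U^u$ solves~\eqref{eq:lin} with $g=g^u$ and $j=0$.

\begin{lem}\label{lem:basic}
Let Assumption~\ref{ass:F} hold, and let $u,\tilde u\in\cU$ and $T>0$.
\begin{enumerate}[label=(\alph*)]
\item If $u=\tilde u$ on $(-\infty,\tau]$, then $U^u=U^{\tilde u}$ for $t-x\le\tau$.
\item We have $\sup_{t\le T}\|U^u(t)-U^{\tilde u}(t)\|_X\le C\|u-\tilde u\|_{C^1([0,T])}$, with $C$ independent of $u$ and $\tilde u$.
\item As $\lambda\to\infty$, $\lambda^{-1}U^{\lambda u}\to W^u$ uniformly on $[0,\omega]\times[0,T]$.
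\end{enumerate}
\end{lem}

\begin{proof}
By (i), the difference of two solutions satisfies $e_t-(\sigma v)_x\le\kappa v^2$ and $my\dot y+\sigma(\omega,t)y\le\kappa y^2$. Gr\"onwall's inequality for the energy of the part $x\ge t-\tau$, including the bit, gives (a). The same estimate on the whole string, in the variables $(v,\sigma-u,y)$, gives (b).

Applying (b) to delays of $\lambda u$ bounds the time derivative of $U^{\lambda u}$ in $X$ by $C\lambda$. By the equations and (ii), $\lambda^{-1}U^{\lambda u}$ is then bounded in $\mathcal Y^2$ for $\lambda\ge1$. In particular, $|v^{\lambda u}|\le C\lambda$. Since $N(x,v)=o(|v|)$, the functions $\lambda^{-1}g^{\lambda u}$ tend to zero boundedly and $\nu\otimes dt$-almost everywhere. The energy estimate for~\eqref{eq:lin} yields convergence in $C([0,T],X)$, and the compact embedding makes it uniform.
\end{proof}

The following proposition is the key to all that follows.

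\begin{prop}[Cutting off the friction]\label{prop:cut}
Let Assumption~\ref{ass:F} hold. Let $u\in\cU$, $\tau\ge0$, $T>0$, and let $p$ be as in Lemma~\ref{lem:generic}\,(b). Then, as $\lambda\to\infty$,
\[
g^{u+\lambda p}-g^{\lambda p}\to g^u\,1_{\{t-x<\tau\}}\qquad\text{in }L^1\big([0,\omega]\times[0,T],\nu\otimes dt\big).
\]
\end{prop}

\begin{proof}
For $t-x<\tau$, Lemma~\ref{lem:basic}\,(a) gives $g^{u+\lambda p}=g^u$ and $g^{\lambda p}=0$.

For $t-x>\tau$, Lemma~\ref{lem:basic}\,(c) gives $|v^{\lambda p}|\to\infty$ almost everywhere. By Lemma~\ref{lem:basic}\,(b), the difference $d_\lambda=v^{u+\lambda p}-v^{\lambda p}$ is bounded in $L^2(\nu\otimes dt)$, uniformly in $\lambda$. By (ii) we have $|g^{u+\lambda p}-g^{\lambda p}|\le\kappa(1+2|d_\lambda|)$. Fix $r\ge1$. The integral of $|g^{u+\lambda p}-g^{\lambda p}|$ over $\{t-x>\tau,\ |d_\lambda|\le r\}$ tends to zero by (iii) and dominated convergence. Its integral over $\{|d_\lambda|>r\}$ is at most $3\kappa r^{-1}\|d_\lambda\|_{L^2}^2\le C/r$. Letting $r\to\infty$ completes the proof.
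\end{proof}

\section{Identification from the surface}\label{Sec:Id}

Throughout this section, two strings satisfy Assumption~\ref{ass:F} and have the same surface response on $[0,T]$. Their data and solutions carry the indices $1$ and $2$, chosen so that $\omega_1\le\omega_2$.

By Lemma~\ref{lem:basic}\,(c), we have $W_1^k(0,t)=W_2^k(0,t)$ for $t\le T$ and $k\in\cU$. We say that the strings \emph{agree linearly down to} $x_*\in[0,\omega_1]$ if $a_1=a_2$ and $b_1=b_2$ almost everywhere on $(0,x_*)$. In this case Lemma~\ref{lem:uc} gives
\begin{equation}\label{eq:linagree}
W_1^k(x,t)=W_2^k(x,t)\qquad\text{for }x\le x_*,\ t+x\le T,\ k\in\cU .
\end{equation}

\subsection{The nonlinear part of the friction}

\begin{lem}[Friction on one characteristic]\label{lem:line}
Let $u\in\cU$. For almost all $\tau\in(0,T)$, the identity
\begin{equation}\label{eq:line}
\int_0^Lg_1^u(x,\tau+x)\,w_1^k(x,2L-x)\,dx=\int_0^Lg_2^u(x,\tau+x)\,w_2^k(x,2L-x)\,dx
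\end{equation}
holds for all $k\in\cU$ and all $L\in(0,\omega_1]$ with $\tau+2L\le T$.
\end{lem}

\begin{proof}
For every input, the left-hand side of~\eqref{eq:rec} is the same for both strings. Given $\tau\ge0$, choose $p$ by Lemma~\ref{lem:generic}\,(b) for both of them. We subtract the identities~\eqref{eq:rec} for the inputs $u+\lambda p$ and $\lambda p$ and let $\lambda\to\infty$. By Proposition~\ref{prop:cut}, the quantity
\[
\int_0^\tau\!\!\int_{[0,\omega_i]}g_i^u(x,\tau'+x)\,w_i^k(x,T-\tau'-x)\,d\nu_i(x)\,d\tau'
\]
does not depend on $i$. This holds for all $\tau$, so the inner integrals agree for almost all $\tau'$. The exceptional set can be chosen independently of $k$, since the inner integrals are continuous in $k$ for the separable seminorm of $C^2([0,T])$.

For a non-exceptional $\tau$, delay $k$ by $T-\tau-2L$. The weight becomes $w_i^k(x,2L-x)$. It vanishes for $x\ge L$, and in particular at the bit. This gives~\eqref{eq:line}.
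\end{proof}

\begin{thm}\label{Thm:local}
Let the strings agree linearly down to $x_*$, where $0<x_*\le\min\{\omega_1,T/2\}$. Then:
\begin{enumerate}[label=(\roman*)]
\item For all $u\in\cU$, we have $U_1^u=U_2^u$ and, almost everywhere, $g_1^u=g_2^u$ on $\{x\le x_*,\ t+x\le T\}$.
\item For almost all $x\in(0,x_*)$, we have $F_1(x,\cdot)=F_2(x,\cdot)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $L=\min\{x_*,(T-\tau)/2\}$ in~\eqref{eq:line}. By~\eqref{eq:linagree} the weights on the two sides coincide, and by Lemma~\ref{lem:dense} they are dense in $L^2(0,L)$. So $g_1^u=g_2^u$ almost everywhere in the stated region. There $U_1^u-U_2^u$ solves the free equations and vanishes at $x=0$. Hence it is zero by Lemma~\ref{lem:uc}.

(ii) Fix $p\in\cU$ with $\inf\supp p=0$, and consider the inputs $u=\pm np$, $n\in\N$. By (i) and Fubini's theorem, for almost all $x<x_*$ and all these inputs,
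\[
F_1(x,v_1^u(x,t))\cap F_2(x,v_1^u(x,t))\ne\varnothing\qquad\text{for almost all }t\in(0,T-x).
\]
Since $x<T-x$, Lemma~\ref{lem:generic}\,(a) provides $t<T-x$ with $w_1^p(x,t)\ne0$. By Lemma~\ref{lem:basic}\,(c), the values $v_1^{\pm np}(x,t)$ are unbounded from above and from below. Each function $v_1^u(x,\cdot)$ is continuous and starts at zero. Therefore $F_1(x,v)\cap F_2(x,v)\neq\varnothing$ for a dense set of $v\in\R$.

The value of a maximal monotone relation on $\R$ at a point is the interval between its one-sided limits. These limits can be computed along any dense set and with any selection. Applied to $F_i(x,\cdot)+\kappa\,\mathrm{id}$ with a common $\kappa$, this proves (ii).
\end{proof}

\subsection{Impedance and viscous coefficient}

On sections without viscous friction we use a variant of the classical argument of~\cite{SG71,Bel07}.

\begin{lem}\label{lem:krein}
Let $0\le x_0<x_1\le\omega_1$ and $b_1=b_2=0$ almost everywhere on $(x_0,x_1)$. Suppose that $W_1^k(x_0,t)=W_2^k(x_0,t)$ for $t\le2x_1-x_0$ and all $k\in\cU$. Then $a_1=a_2$ almost everywhere on $(x_0,x_1)$.
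\end{lem}

\begin{proof}
Let $L\in(x_0,x_1)$ and consider either string. We apply~\eqref{eq:trace} to the primitive of $k$, and we integrate~\eqref{eq:energy} over $\{x_0<x<L,\ 0<t<2L-x\}$. This gives
\[
\int_{x_0}^L\frac{P^k}{a}\,dx=-\int_0^{2L-x_0}w^k(x_0,t)\,dt,\qquad
\int_{x_0}^L\frac{(P^k)^2}{a}\,dx=-2\int_0^{2L-x_0}(\vs^kw^k)(x_0,t)\,dt .
\]
Both quantities are thus the same for the two strings. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:dense},
\[
\int_{x_0}^L\frac{dx}{a}=\sup_k\ \Big(\int_{x_0}^L\frac{P^k}a\,dx\Big)^2\Big/\int_{x_0}^L\frac{(P^k)^2}a\,dx ,
\]
where $k$ ranges over the inputs for which the denominator is positive. Differentiation with respect to $L$ proves the claim.
\end{proof}

With viscous friction the energy balance contains an unknown loss. We then use the dry friction as a marker. When a large velocity changes sign at some depth, the friction jumps there by $\mu$. The time at which this jump is first seen at the surface reveals the depth.

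\begin{prop}\label{prop:visc}
Let both strings satisfy Assumption~\ref{ass:dry}, and let $T>2\omega_1$. If they agree linearly down to $x_*<\omega_1$, then they agree linearly down to $x_*+h$ for some $h>0$.
\end{prop}

\begin{proof}
\emph{Step 1 (Two reference waves).} Choose $t_0\in(2\omega_1-x_*,T-x_*)$. Choose $\delta$ as in Lemma~\ref{lem:exact} for the first string, and so small that $t_0+\delta\le T-x_*$. By that lemma and~\eqref{eq:linagree}, there are $u_0,u_1\in\cU$ with
\[
W_i^{u_0}(x_*,t)=(1,0),\qquad W_i^{u_1}(x_*,t)=(0,t)\qquad\text{for }|t-t_0|\le\delta,\ i=1,2 .
\]
Put $A_i(x)=\int_{x_*}^xa_i^{-1}$ and $B_i(x)=\int_{x_*}^xb_i$. The right-hand sides below solve the free equations and have these data at $x_*$. Hence Lemma~\ref{lem:uc} gives
\begin{equation}\label{eq:ref}
W_i^{u_0}=\big(1,B_i(x)\big),\qquad W_i^{u_1}=\Big(A_i(x),\ t+\int_{x_*}^xb_iA_i\Big)
\end{equation}
for $x\ge x_*$ and $|t-t_0|+x-x_*\le\delta$. Set
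\[
h=\delta/4,\qquad I=(x_*,x_*+h),\qquad\tau_0=t_0-x_*,\qquad\Theta=(\tau_0-h,\tau_0+h).
\]
Then $\tau_0>2(\omega_1-x_*)>2h$. For $\tau\in\Theta$ and $x\in\overline I$, formula~\eqref{eq:ref} holds at $(x,\tau+x)$, and $\tau+2x<T$.

Let $Z$ be the set of $x\in I$ which lie in the essential support of $\mu_1$ or of $\mu_2$. It is closed in $I$ and has no isolated points.

\emph{Step 2 (Increasing profiles agree on $Z$).} Let $u\in\cU$ be such that the functions $q_i(x)=w_i^u(x,\tau+x)$ are strictly increasing on $I$ for $i=1,2$ and all $\tau\in\Theta$. We claim that $q_1=q_2$ on $Z$ for all $\tau\in\Theta$. By continuity it suffices to consider almost all $\tau$.

We apply~\eqref{eq:line} with $L\in(x_*,x_*+h]$ to the countably many inputs $n(u-cu_0)$, where $n\in\N$ and $c\in\mathbb Q$. The integrals over $(0,x_*)$ cancel, by Theorem~\ref{Thm:local}\,(i) and~\eqref{eq:linagree}. For $x\in I$, the velocity at $(x,\tau+x)$ divided by $n$ tends to $q_i(x)-c$. So the friction terms in~\eqref{eq:line} converge boundedly to $N_i^+$ where $q_i>c$, and to $N_i^-$ where $q_i<c$. Subtracting the limits for two rationals $c<c'$, we obtain
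\begin{equation}\label{eq:marker}
\int_{I_1\cap(0,L)}\mu_1(x)\,w_1^k(x,2L-x)\,dx=\int_{I_2\cap(0,L)}\mu_2(x)\,w_2^k(x,2L-x)\,dx
\end{equation}
for all $k\in\cU$ and $L\in(x_*,x_*+h]$. Here $I_i=\{x\in I\mid c<q_i(x)<c'\}$ is an open interval, possibly empty.

Suppose that $q_1(\bar x)\ne q_2(\bar x)$ for some $\bar x\in I$. Choose $c<q_1(\bar x)<c'$ so close together that $I_1$ and $I_2$ are disjoint. This is possible because $I_1$ shrinks to $\{\bar x\}$ and $q_2$ is continuous. If $I_2$ is non-empty and lies to the left of $I_1$, then~\eqref{eq:marker} with $L=\sup I_2$ and Lemma~\ref{lem:dense} give $\mu_2=0$ almost everywhere on $I_2$. In every case, the right-hand side of~\eqref{eq:marker} therefore vanishes for $L=\sup I_1$. By Lemma~\ref{lem:dense}, $\mu_1=0$ almost everywhere on the neighborhood $I_1$ of $\bar x$. Exchanging the indices shows that $\mu_2$ vanishes near $\bar x$ as well. So $\bar x\notin Z$, which proves the claim.

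\emph{Step 3 (All linear waves agree on $Z$).} Step~2 applies to $u_1$ and gives $A_1=A_2$ on $Z$. Let $k\in\cU$. Since $A_i'$ is bounded from below by a positive constant and $w_i^k$ is locally Lipschitz, Step~2 also applies to $u_1+\eps k$ for small $\eps>0$. Using also the delays of $k$, we find
\[
w_1^k(x,t)=w_2^k(x,t)\qquad\text{for }x\in Z,\ t\le\tau_0+x .
\]
Because $\partial_xw_i^k=\partial_t\vs_i^k/a_i$ and $\partial_t\vs_i^k$ is continuous, we have for $x\in Z$ that
\[
\partial_t\vs_i^k(x,t)=\lim_{Z\ni x'\to x}\frac{w_i^k(x',t)-w_i^k(x,t)}{A_i(x')-A_i(x)} .
\]
For $t<\tau_0+x$ the right-hand side does not depend on $i$. Together with~\eqref{eq:linagree} this yields
\begin{equation}\label{eq:onZ}
W_1^k(x,t)=W_2^k(x,t)\qquad\text{for }x\in Z\cup\{x_*\},\ t\le\tau_0+x,\ k\in\cU .
\end{equation}
The choice $k=u_0$ shows that $B_1=B_2$ on $Z\cup\{x_*\}$.

\emph{Step 4 (The gaps of $Z$).} Let $(x_0,x_1)$ be a component of $I\setminus Z$. Then $x_0\in Z\cup\{x_*\}$. By Assumption~\ref{ass:dry}, $b_1=b_2=0$ almost everywhere on $(x_0,x_1)$. Since $2x_1-x_0\le x_0+2h<x_0+\tau_0$, relation~\eqref{eq:onZ} and Lemma~\ref{lem:krein} give $a_1=a_2$ almost everywhere on $(x_0,x_1)$. Hence $A_1=A_2$ and $B_1=B_2$ on every component, and thus on all of $I$. Differentiation completes the proof.
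\end{proof}

\subsection{The main result}

\begin{thm}\label{Thm:main}
Let two strings $(\omega_i,a_i,m_i,F_i)$, $i=1,2$, satisfy Assumption~\ref{ass:F} and have the same surface response on $[0,T]$ for some $T>2\min\{\omega_1,\omega_2\}$. Suppose that one of the following conditions holds:
\begin{enumerate}[label=(\alph*)]
\item $b_i=0$ almost everywhere on $(0,\omega_i)$ for $i=1,2$;
\item both strings satisfy Assumption~\ref{ass:dry};
\item $a_1=a_2$ and $b_1=b_2$ almost everywhere on $(0,\min\{\omega_1,\omega_2\})$.
\end{enumerate}
Then we have:
\begin{enumerate}[label=(\roman*)]
\item $\omega_1=\omega_2=:\omega$, $m_1=m_2$, and $a_1=a_2$ almost everywhere.
\item $F_1(x,\cdot)=F_2(x,\cdot)$ for almost all $x\in(0,\omega)$ and for $x=\omega$.
\item For every $u\in\cU$, the bit velocities of the two strings coincide for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
As before, let $\omega_1\le\omega_2$.

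\emph{Step 1 (The wall).} The strings agree linearly down to $\omega_1$. In case (c) this is assumed. In case (a) it follows from Lemma~\ref{lem:krein} with $x_0=0$ and $x_1=\omega_1$. In case (b) there is a largest $x_*\in[0,\omega_1]$ down to which they agree linearly, and Proposition~\ref{prop:visc} shows that $x_*=\omega_1$. Theorem~\ref{Thm:local} now gives $F_1(x,\cdot)=F_2(x,\cdot)$ for almost all $x<\omega_1$.

\emph{Step 2 (The length).} Fix $p\in\cU$ with $\inf\supp p=0$. Let $(\eta,\vs)=W_1^p(\omega_1,\cdot)$ and $\beta=b_1(\omega_1)$, so that
\begin{equation}\label{eq:bit1}
-\vs=m_1\dot\eta+\beta\eta .
\end{equation}
By~\eqref{eq:linagree}, $(\eta,\vs)=W_2^p(\omega_1,\cdot)$ up to time $T-\omega_1$.

Suppose that $\omega_1<\omega_2$, and let $0<h<\min\{1,T-2\omega_1,\omega_2-\omega_1\}$. By Lemma~\ref{lem:generic}\,(a), the maximum $R$ of $|\eta|$ on $[\omega_1,\omega_1+h]$ is positive. Let it be attained at $t_1$. From~\eqref{eq:bit1} we get
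\[
\Big|\int_{\omega_1}^{t_1}\vs\,dt\Big|\ge(m_1-\beta h)R,\qquad-\int_{\omega_1}^{t_1}\vs\eta\,dt\le\big(\tfrac12m_1+\beta\big)R^2 .
\]
Now consider the second string on the rectangle $[\omega_1,\omega_1+h]\times[\omega_1,t_1]$. The solution $W_2^p$ vanishes on the sides $t=\omega_1$ and $x=\omega_1+h$. With $w=w_2^p$, the balances of momentum and energy give
\[
-\int\vs\,dt=\int a_2w(x,t_1)\,dx+\iint b_2w,\qquad
-\int\vs\eta\,dt\ge\frac12\int a_2w(x,t_1)^2dx+\iint b_2w^2 .
\]
The Cauchy--Schwarz inequality yields $(m_1-\beta h)R\le C\sqrt h\,R$, with $C$ independent of $h$. This is false for small $h$. So $\omega_1=\omega_2=\omega$.

\emph{Step 3 (The bit).} Subtracting the two linear equations of the bit gives
\[
(m_1-m_2)\dot\eta+(b_1(\omega)-b_2(\omega))\eta=0\qquad\text{on }[0,T-\omega].
\]
Here $\eta(0)=0$, and $\eta$ does not vanish identically on this interval. Hence $m_1=m_2$. By Theorem~\ref{Thm:local}\,(i), $U_1^u(\omega,t)=U_2^u(\omega,t)$ for $t\le T-\omega$ and all $u\in\cU$. Then~\eqref{eq:model} gives $f_1^u(\omega,t)=f_2^u(\omega,t)$ for almost all such $t$. Since $\omega<T-\omega$, the proof of Theorem~\ref{Thm:local}\,(ii) applies at $x=\omega$ and shows that $F_1(\omega,\cdot)=F_2(\omega,\cdot)$.

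This proves (i) and (ii). Statement (iii) follows from the uniqueness of solutions.
\end{proof}

Undoing the change of variables of Subsection~\ref{Ssec:Obj}, with $\Phi=x_2^{-1}\circ x_1$, gives the result for the original model.

\begin{cor}\label{cor:phys}
Let two models~\eqref{eq:phys} give rise to strings which satisfy Assumption~\ref{ass:F} and one of the conditions (a)--(c), and let $T>2\min\{\omega_1,\omega_2\}$. They have the same surface response on $[0,T]$ if, and only if, $J_1/\Gamma_1=J_2/\Gamma_2$, $F_{e,1}/\Gamma_1=F_{e,2}/\Gamma_2$, and there is an increasing bi-Lipschitz map $\Phi$ of $[0,\ell_1]$ onto $[0,\ell_2]$ such that, almost everywhere,
\[
\rho_1=(\rho_2\circ\Phi)\,\Phi',\qquad G_1=(G_2\circ\Phi)/\Phi',\qquad F_{d,1}(\xi,\cdot)=\Phi'(\xi)\,F_{d,2}(\Phi(\xi),\cdot).
\]
If both models have the same constant wave speed $\sqrt{G/\rho}$, then $\Phi$ is the identity.
\end{cor}

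\begin{rem}
With dry friction, a string at rest may carry an unknown torque $\sigma_0(x)$, where $\sigma_0'(x)\in F(x,0)$ and $-\sigma_0(\omega)\in F(\omega,0)$. Suppose that all experiments start from this state. Then $(v,\sigma-\sigma_0)$ solves~\eqref{eq:model} with input $u-\sigma_0(0)$ and the laws $F(x,\cdot)-\sigma_0'(x)$ and $F(\omega,\cdot)+\sigma_0(\omega)$. These have the same $b$ and $\mu$ as $F$, and Theorem~\ref{Thm:main} applies to them.
\end{rem}

\section{Examples}\label{Sec:Ex}

\begin{ex}[The time is optimal]
Consider two strings which differ only in $m$ and $F(\omega,\cdot)$. Both solutions vanish at $x=\omega$ up to time $\omega$. The energy estimate for their difference on $0<x<\min\{\omega,2\omega-t\}$ shows that they coincide for $t+x\le2\omega$. So the surface responses agree on $[0,2\omega]$, and Theorem~\ref{Thm:main} fails for $T=2\omega$.
\end{ex}

\begin{ex}[Dry friction restores uniqueness]
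Fix $\omega$, the bit, and $\eps\in(0,\omega)$. Let $a$ be any smooth non-increasing function with $a(0)=2$ and $a=1$ on $[\eps,\omega]$. On the wall, let $F(x,v)=b(x)v$ with $b=-a'$.

Then $Q=\sigma+av$ satisfies $Q_t-Q_x=-(b+a')v=0$, so $Q=0$ for $t+x\le2\omega$. In this region, $\sigma=-av$ and $\sigma_t=av_x$ give $v=-\frac12u(t-x)$. On $[\eps,\omega]$ the quantity $\sigma-v$ is constant along the lines $t-x=\text{const}$. Therefore $(\sigma-v)(\omega,t)=u(t-\omega)$ for $t\le3\omega-2\eps$. For these times,
\[
m\dot y(t)\in-y(t)-u(t-\omega)-F(\omega,y(t)),\qquad Q(\omega,t)=u(t-\omega)+2y(t).
\]
The inclusion has a unique solution from rest, and it does not involve $a$. Finally, $u(t)+2z(t)=Q(\omega,t-\omega)$. Thus all these strings have the same surface response on $[0,4\omega-2\eps]$.

The last requirement of Assumption~\ref{ass:dry} therefore cannot be omitted for any $T<4\omega$. Now add $c\Sgn(v)$ to the wall friction, with an arbitrarily small $c>0$. Then Theorem~\ref{Thm:main}\,(b) applies, and any two of these strings are distinguished on $[0,T]$ for every $T>2\omega$.
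\end{ex}

\begin{ex}[Reading the angle of the bit]
Let Assumption~\ref{ass:F} hold with constant $a$ and with $b=0$ on the wall. This is the situation of the controller design in~\cite{BGMR}. Write $\phi^u(x,t)=\int_0^tv^u(x,t')\,dt'$. Let $\tau\ge0$, and let $p\in\cU$ be zero up to time $\tau$ and positive afterwards. Then, for every $u\in\cU$,
\begin{equation}\label{eq:readout}
\phi^u(\omega,\tau+\omega)=\frac12\phi^u(0,\tau)+\frac1{2a}\int_\tau^{\tau+2\omega}u(t)\,dt+\frac12\lim_{\lambda\to\infty}\big(\phi^{u+\lambda p}-\phi^{\lambda p}\big)(0,\tau+2\omega).
\end{equation}
Indeed, $\psi=\phi^{u+\lambda p}-\phi^{\lambda p}$ equals $\phi^u$ for $t-x\le\tau$. It satisfies $a\psi_x(0,\cdot)=u$ and $a(\psi_{xx}-\psi_{tt})=g^{u+\lambda p}-g^{\lambda p}$. With $\mathcal T=\{x>0,\ t-x>\tau,\ t+x<\tau+2\omega\}$, d'Alembert's formula in the direction of $x$ reads
\[
\psi(\omega,\tau+\omega)=\frac{\psi(0,\tau)+\psi(0,\tau+2\omega)}2+\frac1{2a}\int_\tau^{\tau+2\omega}u\,dt+\frac1{2a}\iint_{\mathcal T}\big(g^{u+\lambda p}-g^{\lambda p}\big).
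\]
On $\mathcal T$ we have $w^p=-p(t-x)/a\ne0$. So the last integral tends to zero by the proof of Proposition~\ref{prop:cut}.

The formula for the bit velocity in~\cite[Sec.~4]{BGMR} contains integrals of the unknown wall friction. The right-hand side of~\eqref{eq:readout} involves only $a$, $\omega$ and surface measurements, at the price of two experiments with a large torque.
\end{ex}

\section{Conclusion}\label{Sec:Concl}

Under Assumption~\ref{ass:F}, the surface response of a drill string over little more than one round trip determines the model in travel time coordinates. This holds if the wall friction has no viscous part, or if it satisfies Assumption~\ref{ass:dry}. The coefficients need only be measurable in the depth, and the friction need not be continuous or monotone in the velocity. In particular, the travel time, the parameters of the bit and the map from the torque to the bit velocity are all encoded in surface data.

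Two questions remain. Theorem~\ref{Thm:main} is a uniqueness statement, and a practical method would need error bounds in terms of the admissible torque and the measurement noise. Moreover, superlinear laws such as quadratic drag violate Assumption~\ref{ass:F}. A large wave increases their effect on perturbations, so they call for a different approach.

\end{document}
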